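# A Square-Root Law for the Shrinking Projection Method with Repeated Forward-Backward Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumam, Jaiboon, Kumam and Singta (2010) studied a shrinking projection method that takes two forward-backward steps before each projection. We determine how much can be gained by taking $m$ steps. We work in an infinite-dimensional Hilbert space, with constant parameters, and assume that the forward-backward mapping is a contraction with a fixed constant $q\in(0,1)$. Without a constraint set, the worst-case number of correct digits of the $n$th projected iterate is $\log n+\min\{n,\sqrt m\}$, up to constants. If the numbers of inner steps may vary but are prescribed in advance, the least total number of steps that guarantees a projected iterate of relative error $\varepsilon$ is of order $\log^3(1/\varepsilon)$. With a suitable compact constraint set and a starting point outside it, the error is of order $1/n$ even when the inner step returns the exact solution.

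## 1. Introduction

In what follows, $H$ is an infinite-dimensional real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Two classes of mappings will be needed.

(1) A mapping $S:H\to H$ is a *$q$-contraction*, where $0<q<1$, if $\|Sx-Sy\|\le q\|x-y\|$ for all $x,y$.

(2) A mapping $B:H\to H$ is *$\xi$-inverse-strongly monotone*, where $\xi>0$, if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y$.

Given such a $B$ and a maximal monotone operator $M$, the *variational inclusion problem* asks for $p$ with $0\in Bp+Mp$. Its solutions are the fixed points of the *forward-backward mapping*
$$S_\lambda=(I+\lambda M)^{-1}(I-\lambda B),\qquad 0<\lambda<2\xi. \tag{1.1}$$

*Remark 1.1.* If $B$ is also strongly monotone, then $S_\lambda$ is a contraction. Conversely, every $q$-contraction $S$ has the form (1.1), with $M=0$, the strongly monotone mapping $B=(I-S)/\lambda$, and $\xi=\lambda/(1+q)$. Indeed, for $u=x-y$ and $s=Sx-Sy$,
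$$(1+q)\langle u-s,u\rangle-\|u-s\|^2=q\|u\|^2+(1-q)\langle u,s\rangle-\|s\|^2\ge0 .$$

In 2008, Takahashi, Takeuchi and Kubota [1] introduced the shrinking projection method, a relative of Haugazeau's algorithm [2] that keeps all of its half-spaces. It starts from $x_0\in H$, $C_1=C$ and $x_1=P_Cx_0$, and sets
$$C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0. \tag{1.2}$$
They obtained strong convergence for $z_n=\alpha_nx_n+(1-\alpha_n)Tx_n$, where $T$ is nonexpansive and has a fixed point, and $0\le\alpha_n\le a<1$.

In 2009, Cholamjiak and Suantai [3] used a method of this type to solve simultaneously a variational inclusion, a generalized equilibrium problem and a fixed point problem for finitely many quasi-nonexpansive mappings.

In 2010, Kumam, Jaiboon, Kumam and Singta [4] gave a strong convergence theorem for (1.2) with
$$z_n=\alpha_nx_n+(1-\alpha_n)K_nS_{\lambda_n}S_{\delta_n}u_n. \tag{1.3}$$
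Here $u_n$ comes from $x_n$ by an equilibrium resolvent step, and $K_n$ combines the quasi-nonexpansive mappings. The forward-backward step is thus applied twice per projection. No rate is given.

In 2015, Pang [5] proved that a generalized Haugazeau algorithm has error $O(n^{-1/2})$ and objective gap $O(1/n)$ under a linear metric inequality. He also gave lower bounds of order $1/n$, for Haugazeau's two-half-space algorithm and for a model with many constraints. This is the closest earlier work known to us. It does not address the effect of a more accurate inner step.

The doubled step in (1.3) suggests improving the method by repeating that step further. To isolate the effect, we take the equilibrium step and $K_n$ to be the identity, fix $\alpha\in[0,1)$, and study (1.2) with
$$v_n=S^{m_n}x_n,\qquad z_n=\alpha x_n+(1-\alpha)v_n. \tag{1.4}$$
Here $S$ is a $q$-contraction with fixed point $p\in C$, and the positive integers $m_n$ are prescribed in advance. The choice $m_n=2$ is a case of (1.3). We prove the following, with constants that depend only on $\alpha$ and $q$.

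(i) If $C=H$ and $m_n=m$, the worst-case relative error of $x_n$ is $\exp(-\Theta(\log n+\min\{n,\sqrt m\}))$, up to a constant factor (Theorem 3.5). Without the projections, the same work gives relative error at most $q^{(n-1)m}$.

(ii) If $C=H$, the best prescribed schedule needs $\Theta(\log^3(1/\varepsilon))$ forward-backward steps to guarantee an iterate $x_i$ of relative error $\varepsilon$ (Theorem 3.6).

(iii) For some compact $C$ and some $x_0\notin C$, even $S\equiv p$ gives an error of order $1/n$ (Theorem 3.8).

These statements concern $\{x_n\}$, the sequence whose convergence is asserted in [4]. The auxiliary point $v_n$ is closer to $p$, by a factor $q^{m_n}$ or better. The examples behind (i) and (ii) depend on the horizon and on the schedule, and the constants in the exponents are not determined.

Instability of cutting-plane iterates is a familiar theme; see the example for Kelley's method in [6, Section 3.3]. The device of prescribing finitely many values of an operator and then extending it is also standard; see [7]. The new ingredient is an orbit that stalls for exponentially many iterations in a parameter $L$, although all inner steps have relative error $\exp(-\Omega(L^2))$.

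## 2. Preliminaries

Put
$$\theta=\frac{1+\alpha}2\in\Big[\frac12,1\Big),\qquad \kappa=\sqrt{\frac{1-\theta}\theta}\le1,$$
$$\sigma(y,x)=\theta\|y\|^2-\langle y,x\rangle,\qquad D(y)=\{x:\sigma(y,x)\ge0\}.$$
For $y\ne0$ we call $D(y)$ the *cut with site $y$*. Its boundary is the perpendicular bisector of $y$ and $\alpha y$. Thus, if $v_n=0$ in (1.4), then $C_{n+1}=C_n\cap D(x_n)$.

Besides Brouwer's fixed point theorem, we use the following facts.

**Lemma 2.1** (see [8]). *A point $x\in C$ equals $P_Cx_0$ if and only if $\langle x_0-x,z-x\rangle\le0$ for all $z\in C$. In particular, a point $x$ in an intersection of cuts is the projection of $x_0$ onto that intersection if $x_0-x$ is a nonnegative combination of those of their sites $y$ for which $\sigma(y,x)=0$.*

**Lemma 2.2** (Kirszbraun–Valentine; see [8]). *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

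**Lemma 2.3.** *Let $\Phi:\mathbb R^a\times\mathbb R^b\to\mathbb R^a$ be $C^2$, with $\Phi(\bar z,\bar g)=0$. Let $Q\ge1$ bound $\|\partial_z\Phi(\bar z,\bar g)^{-1}\|$, and also the first two derivatives of $\Phi$ where $\|z-\bar z\|,\|g-\bar g\|\le1$. Then for $\|g-\bar g\|\le Q^{-4}/8$ the equation $\Phi(z,g)=0$ has a solution $z(g)$, continuous in $g$, with $\|z(g)-\bar z\|\le2Q^2\|g-\bar g\|$.*

*Proof.* On the ball $\|z-\bar z\|\le Q^{-2}/4$, the mapping $z\mapsto z-\partial_z\Phi(\bar z,\bar g)^{-1}\Phi(z,g)$ is $\frac12$-Lipschitz. It moves the center by at most $Q^2\|g-\bar g\|$, which is at most half the radius. Apply the contraction principle with a parameter. □

The next lemma is essentially the argument of [5, Section 4].

**Lemma 2.4.** *Let $\{x_n\}$ be generated by (1.2) and (1.4), with $\|x_0-p\|=1$. Put $\omega=(1-\theta)^2(1-q)^2/4$. Then, for $1\le k\le n$,*
$$\|x_n-p\|^2\le\frac1{\omega n},\qquad \|x_n-p\|^2\le2\|x_k-p\|,\qquad \min_{i<2n}\|x_i-p\|\le\frac1{2\omega n}.$$

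*Proof.* Let $\Delta_n=1-\|x_0-x_n\|^2$. Since $p,x_{n+1}\in C_n$, Lemma 2.1 gives $\|x_n-p\|^2\le\Delta_n$ and
$$\Delta_n-\Delta_{n+1}\ge\|x_{n+1}-x_n\|^2\ge\tfrac14\|z_n-x_n\|^2\ge4\omega\|x_n-p\|^2. \tag{2.1}$$
Also $\Delta_n\le2\|x_n-p\|$. Hence $\Delta_{n+1}\le\Delta_n-\omega\Delta_n^2$, and so $\Delta_n\le1/(\omega n)$. The first two estimates follow. For the third, sum (2.1) from $n$ to $2n-1$. □

## 3. Main Results

The slow orbit will have $p=0$ and will consist of stages. During stage $k$, earlier cuts hold the iterates in an affine subspace $F_k$. The stage starts far out, at $P_{F_k}x_0$, and descends to two prescribed points $a_k$ and $b_k$. The cut at $b_k$ combines with the cut at $a_{k-1}$ to move the iterates to $F_{k+1}$. After the first few stages, this move makes almost no progress.

Until the end of the proof of Theorem 3.4, unnamed constants and $O(\cdot)$ terms depend only on $\alpha$.

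We begin with the descent, which is built backward from its end point. Let $u,w$ be nonzero vectors orthogonal to a vector $c$. Put $\phi(\rho)=\theta\rho-(1-\theta)\|c\|^2/\rho$. For $s>0$, let $\psi(s)$ be the positive solution of $\phi(\rho)=s$. Then
$$\frac s\theta\le\psi(s)\le\frac s\theta+\|c\|,\qquad \sigma(c+\rho\nu,c+y)=\rho\big(\phi(\rho)-\langle\nu,y\rangle\big) \tag{3.1}$$
whenever $\nu,y\perp c$ and $\|\nu\|=1$.

Given integers $0<J<\ell$, define $y_j=\rho_j\nu_j$, with $\rho_j>0$ and $\|\nu_j\|=1$, by $y_0=u$ and
$$\begin{aligned}
\nu_{j+1}&=\frac{w-y_j}{\|w-y_j\|},&\rho_{j+1}&=\psi(\langle\nu_{j+1},y_j\rangle)&&(0\le j<J),\\
\nu_{j+1}&=\frac w{\|w\|},&\rho_{j+1}&=\psi(\rho_j)&&(J\le j<\ell).
\end{aligned} \tag{3.2}$$
Set $y'_J=\rho_Jw/\|w\|$, and $y'_j=y_j$ for $j\ne J$. The points $c+y'_j$ will be iterates, and the points $c+y_j$ will be the sites of their cuts.

**Lemma 3.1.** *Let $K\ge1$ and $K'=K/(1-\theta)$. Let $L$ be sufficiently large in terms of $K$ and $\theta$, and let $L\le J\le2L$ and $\ell\ge3L$. Suppose that*
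$$\|c\|\le K,\qquad 1/K\le\|u\|\le K,\qquad 1/K'\le\theta^\ell\|w\|\le K',$$
*and that the angle $\varphi$ between $u$ and $w$ is at most $\theta^L$. Then:*

(i) *(3.2) is well defined, $\rho_\ell$ is continuous in $(c,u,w)$, and $1/K'\le\theta^\ell\rho_\ell\le K'$;*

(ii) *$\rho_{j+1}\ge\theta^{-1/2}\rho_j$, $\ \|\nu_j-\nu_0\|\le2\varphi$, and $\|y_J-y'_J\|\le\theta^{L^2/2}\rho_J$.*

*If moreover $\rho_\ell=\|w\|$, so that $y'_\ell=w$, then:*

(iii) *for $0\le i<j\le\ell$ we have $\sigma(c+y_j,c+y'_i)\ge0$, with equality when $i=j-1$, and $w-y'_{j-1}=\mu y_j$ for some $\mu\in[0,2K\|w\|]$;*

(iv) *if $w=\Lambda u+u'$ with $\Lambda\ge1$, then all $y_j$ and $y'_j$ lie in $\{\beta u+\beta'u':0\le\beta\le\Lambda,\ 0\le\beta'\le1\}$.*

*Proof.* As long as the recursion is defined, (3.1) gives
$$\theta^j\rho_j\le K(1+\theta+\dots+\theta^j)\le K'.$$
For $j<J$ and large $L$, it follows that
$$\rho_j\le K'\theta^{-2L}\le\theta^{L/2}\|w-y_j\|. \tag{3.3}$$

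Let $\varphi_j$ be the angle between $\nu_j$ and $w$. For $j<J$ the angle $\varphi_{j+1}$ is acute, and the components orthogonal to $w$ give
$$\sin\varphi_{j+1}=\frac{\rho_j\sin\varphi_j}{\|w-y_j\|}\le\theta^{L/2}\sin\varphi_j. \tag{3.4}$$
Consequently $\langle\nu_{j+1},y_j\rangle\ge\rho_j\cos2\varphi_j\ge(1-2\theta^{2L})\rho_j>0$, and the recursion continues. We also obtain
$$\theta^\ell\rho_\ell\ge(1-2\theta^{2L})^{2L}/K\ge1/(2K)\ge1/K',$$
which proves (i).

For every $j<\ell$ we now have $\phi(\rho_{j+1})\ge\theta^{1/2}\rho_j$. Together with (3.1), (3.4) and $\|y_J-y'_J\|\le2\rho_J\sin\varphi_J$, this proves (ii).

The equalities in (iii) follow from (3.1) and (3.2), and the bound on $\mu$ follows from $\rho_j\ge1/K$. If $i\le j-2$, then $\phi(\rho_j)\ge\theta^{1/2}\rho_{j-1}\ge\|y'_i\|$, which gives the inequality.

The parallelogram in (iv) contains $u$ and $w$. It is invariant under $y\mapsto w-y$ and under multiplication by numbers in $[0,1]$. For $j<J$ we have $\rho_{j+1}\le K'\theta^{-2L}\le\|w-y_j\|$, and (iv) follows. □

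Next we define a model for the points $a_k$ and $b_k$. Let $N$ be a large integer, let $f_0,\dots,f_{N+1}$ be orthonormal, and put $E_k=\operatorname{span}(f_0,\dots,f_k)$. Set
$$h_1=\theta^{-3/2},\quad h_2=\theta^{-1/2},\quad h_k=1\ \ (k\ge3),$$
$$\tau_1=t_1=d_0=0,\qquad \tau_k=(2N-k)N^{-4}\ \ (2\le k\le N+1).$$
The model points are $\bar c_0=0$, $\bar a_0=\theta^{-1}h_1f_0$ and, for $k\ge1$,
$$\bar c_k=h_kf_0+\sum_{j=1}^{k-2}d_jf_j,\qquad \bar a_k=\bar c_k+s_kf_k-\tau_kf_{k-1},\qquad \bar b_k=\bar c_k-t_kf_{k-1}. \tag{3.5}$$
With $r_k=\|\bar c_k\|$, the positive numbers $s_1,d_1,t_2,s_2,d_2,\dots,t_{N+2}$ are determined, in this order, by
$$\begin{aligned}
s_k^2&=\kappa^2r_k^2+\tau_kt_k/\theta-\tau_k^2,\\
s_kd_k&=\tau_k(t_k+d_{k-1})+h_k(h_k-1),\\
\theta t_k^2+d_{k-1}t_k&=(1-\theta)r_k^2-h_k(h_k-1)\qquad(k\ge2).
\end{aligned} \tag{3.6}$$
Expanding the inner products, we find from (3.6) that
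$$\sigma(\bar a_k,\bar b_k)=\sigma(\bar a_k,\bar b_{k+2})=0\ \ (k\ge1),\qquad \sigma(\bar b_j,\bar c_k)=\sigma(\bar b_j,\bar b_k)=0\ \ (2\le j<k). \tag{3.7}$$
Also $\sigma(\bar b_1,\bar b_2)=0$, because $h_2=\theta h_1$.

**Lemma 3.2.** *For large $N$ the model is well defined, and the following hold.*

(i) *The numbers $r_k,s_k$ $(k\ge1)$, $\ t_k$ and $2\theta s_k-d_k$ $(k\ge2)$, $\ d_1,d_2$, and $N^3d_k$ $(k\ge3)$ lie between two positive constants.*

(ii) *The vectors $f_0,\bar b_2,\dots,\bar b_{k+1}$ form a basis of $E_k$. The coefficients of a unit vector in this basis have absolute sum $O(N)$.*

(iii) *For $1\le k\le N$, the vector $f_0$ is a combination of $\bar a_k,\bar b_2,\dots,\bar b_{k+1}$ whose coefficients are at least $N^{-5}$ and have sum $O(1)$.*

*Proof.* (i) The right side of the last equation in (3.6) equals $h_2-1>0$ for $k=2$, and is at least $1-\theta$ for $k\ge3$. The numbers $s_1=\kappa h_1$, $d_1=(h_1-1)/\kappa$ and $t_2$ do not depend on $N$.

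Inductively, $t_k\le\kappa r_k$. Since $\theta\ge\frac12$, the first equation then gives $|s_k-\kappa r_k|\le\tau_k$. Thus $d_2=(h_2-1)/\kappa+O(N^{-3})$. For $k\ge3$ we have $\kappa^2r_k^2=t_k^2+d_{k-1}t_k/\theta\le(t_k+d_{k-1})^2$, and therefore
$$\tau_k-O(N^{-6})\le d_k\le2\tau_k(1+d_{k-1}/\kappa). \tag{3.8}$$
Hence $d_k$ has order $N^{-3}$ for $k\ge3$. The bounds on $r_k,s_k,t_k$ follow, as do those on $2\theta s_k-d_k$ for $k\ge3$. Finally, $h_2-1\le h_2^2-1=\kappa^2$ gives $2\theta s_2-d_2\ge\kappa(h_2-1)-O(N^{-3})$.

(ii) If $x=\mu_1f_0+\sum_{j\ge2}\mu_j\bar b_j$, then
$$t_j\mu_j=d_{j-1}\sum_{i>j}\mu_i-\langle x,f_{j-1}\rangle\qquad(j\ge2).$$
Since $\prod_j(1+d_{j-1}/t_j)=O(1)$, backward substitution gives $\sum_{j\ge2}|\mu_j|=O(N\|x\|)$. The $f_0$-coordinate then bounds $\mu_1$.

(iii) The vector $\bar a_k+\sum_{j=2}^{k+1}\mu_j\bar b_j$ is a multiple of $f_0$ when
$$t_{k+1}\mu_{k+1}=s_k,\qquad t_k\mu_k=d_{k-1}\mu_{k+1}-\tau_k,\qquad t_j\mu_j=d_{j-1}\Big(1+\sum_{i>j}\mu_i\Big)\ \ (2\le j<k).$$
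The middle equation is absent for $k=1$. For $k=2,3$ it makes $\mu_k$ at least a positive constant. For $k\ge4$ we have $\mu_{k+1}\ge(\kappa r_k-\tau_k)/(\kappa r_{k+1})\ge1-O(N^{-3})$, so (3.8) gives
$$t_k\mu_k\ge\tau_{k-1}-\tau_k-O(N^{-6})=N^{-4}-O(N^{-6}).$$
Thus every $\mu_j$ is at least a constant times $N^{-4}$, and their sum is $O(1)$. The resulting multiple of $f_0$ lies between $1$ and $O(1)$, and we divide by it. □

The next lemma tilts the model while keeping its equalities exact.

**Lemma 3.3.** *There is a constant $\gamma\ge2$ with the following property for large $N$. Let $g_1,\dots,g_{N+2}\in E_{N+1}$ satisfy $\epsilon:=\max_k\|g_k-f_0\|\le N^{-\gamma}$. Then there are points $a_0,\dots,a_N$ and $b_1,\dots,b_{N+2}$ in $E_{N+1}$, with $b_k=\bar b_k$ for $k\ge3$, for which the objects*
$$V_k=\operatorname{span}(g_k,b_2,\dots,b_{k-1}),\qquad F_k=b_k+V_k^\perp,\qquad c_k=P_{V_k}b_k,$$
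$$W_1=\{a_0\},\qquad W_2=\{b_1\},\qquad W_k=\{a_{k-2},b_2,\dots,b_{k-1}\}\ \ (k\ge3)$$
*satisfy, for $1\le k\le N$:*

(i) *all the points $a_j,b_j,c_k$ depend continuously on $g$ and lie within $N^\gamma\epsilon$ of the corresponding model points;*

(ii) *$a_k\in F_k$ and $\sigma(a_k,b_k)=0$;*

(iii) *$\sigma(y,x)=0$ for all $y\in W_k$ and $x\in F_k$;*

(iv) *every $x\in V_k$ with $\|x-f_0\|\le N^{-\gamma}$ is a combination of the elements of $W_k$ with positive coefficients.*

*Proof.* We seek $b_1\in\mathbb Rg_2$, $b_2\in E_1$ and $a_k\in\operatorname{span}(g_{k+2},b_2,\dots,b_{k+1})$ for $1\le k\le N$. The unknowns are their coefficients. The equations are
$$\sigma(b_1,b_2)=\sigma(b_2,\bar c_3)=0 \tag{3.9}$$
and, for $1\le k\le N$,
$$a_k-b_k\perp g_k,b_2,\dots,b_{k-1},\qquad \sigma(a_k,b_k)=\sigma(a_k,b_{k+2})=0. \tag{3.10}$$
When all $g_k=f_0$, the model solves this system by (3.5) and (3.7). We examine the Jacobian there.

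Equations (3.9) and the case $k=1$ of (3.10) are five equations for the five coefficients of $b_1,a_1,b_2$. This block does not depend on $N$. Write $b_1=\beta f_0$. Near the model, the first two equations of (3.10) give $a_1=\beta(f_0+\kappa f_1)$, and the third becomes $\beta(\beta-h_1)=0$. The first equation of (3.9) then fixes the $f_0$-coordinate of $b_2$. The second has derivative $-(2\theta t_2+d_1)\ne0$ in the $f_1$-coordinate. Each elimination takes place at a simple root, so the block is nonsingular.

For $k\ge2$, (3.10) consists of $k+1$ equations for the $k+1$ coefficients of $a_k$, and the only other unknown in them is $b_2$. A variation of $a_k$ lies in $E_k$. The first $k-1$ linearized equations determine its component in $E_{k-2}$. In the coordinates $f_{k-1},f_k$, the last two have matrix
$$\begin{pmatrix}t_k-2\theta\tau_k&2\theta s_k\\-d_{k-1}-2\theta\tau_k&2\theta s_k-d_k\end{pmatrix}.$$
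Its entries are bounded, and its determinant is at least $t_k(2\theta s_k-d_k)$. By Lemma 3.2(i) and (ii), the inverse of the full Jacobian is therefore bounded by a fixed power of $N$.

There are $O(N^2)$ equations. Each is a sum of at most two inner products of vectors having $O(N)$ terms, and the model coefficients are $O(N)$. So the derivatives in Lemma 2.3 are also bounded by a fixed power of $N$. That lemma yields a continuous solution within $N^{O(1)}\epsilon$ of the model. Put
$$a_0=\frac{\langle g_1,b_1\rangle}{\theta\|g_1\|^2}\,g_1,$$
so that $\sigma(a_0,b_1)=0$. By Lemma 3.2(ii), the projections $P_{V_k}$ are continuous in $g$ and move by at most $N^{O(1)}\epsilon$. This proves (i).

Part (ii) is contained in (3.10). For (iii), note that $W_k\subset V_k$, so it suffices to check $\sigma(y,b_k)=0$ for $y\in W_k$. This follows from (3.7), (3.9), (3.10) and the choice of $a_0$. For $y=b_2$ we use that $b_k-\bar c_3\perp E_1$ when $k\ge3$.

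By Lemma 3.2(ii) and (iii), the model version of $W_k$ is linearly independent, with coordinate functionals of norm $N^{O(1)}$. It represents $f_0$ with coefficients at least $N^{-5}$. Hence, for large enough $\gamma$, the set $W_k$ is a basis of $V_k$. The coefficients of $x\in V_k$ in this basis differ from the model coefficients of $f_0$ by at most $N^{O(1)}(\epsilon+\|x-f_0\|)$. The exponents written $O(1)$ do not depend on $\gamma$, so enlarging $\gamma$ gives (iv). □

We can now prove the basic lower bound.

**Theorem 3.4.** *Let $C=H$, $\alpha\in[0,1)$ and $q\in(0,1)$. There are $\delta>0$ and $L_0$, depending only on $\alpha$ and $q$, with the following property. Suppose that $L\ge L_0$ is an integer and that*

(i) *$n\le\exp(\delta L)$;*

(ii) *at most $L$ of the numbers $m_1,\dots,m_{n-1}$ exceed $\delta L^2$.*

*Then there are a $q$-contraction $S$ with fixed point $p$ and a point $x_0\ne p$ such that the sequence generated by (1.2) and (1.4) satisfies*
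$$\|x_i-p\|\ge\theta^{22L}\|x_0-p\|\qquad(1\le i\le n).$$

*Proof.* Take $p=0$, and put
$$\Sigma=\theta^{-3L},\qquad N=\lfloor\Sigma^{1/(2\gamma)}\rfloor,\qquad \ell_0=21L,\qquad \ell_k=3L\ \ (1\le k\le N).$$
For small $\delta$ and large $L$ we have $N\ge n$. Terms $o(1)$ refer to $L\to\infty$ and are uniform in all indices.

The orbit will consist of stages $0,1,\dots,N$. Stage $k$ has terms labelled $\ell_k,\ell_k-1,\dots,0$, followed by one more term if $k\ge1$. The iteration number of each label is thus known in advance. By (ii), we can choose a label $J_k\in[L,2L]$ in each stage whose iteration number $i$ satisfies $i\ge n$ or $m_i\le\delta L^2$.

The argument has six steps.

*Step 1. We choose $x_0$ and the tilts.*

By Lemma 3.2(ii), there is $\zeta\in E_{N+1}$ with $\langle\zeta,\bar b_k\rangle=k$ for $k\ge3$ and $\|\zeta\|=O(N^2)$. Let $\hat x$ be the unit vector in the direction of $f_0-\Sigma^{-4}\zeta$. Then
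$$\langle\hat x,\bar b_k-\bar b_i\rangle\ge\tfrac12\Sigma^{-4}\qquad(3\le k<i). \tag{3.11}$$
Fix a constant $K$ such that $\|\bar c_k\|\le K/2$ and $2/K\le\|\bar a_k-\bar c_k\|\le K/2$ for all $k\ge0$. Let $K'=K/(1-\theta)$.

Consider the compact convex set of tuples $(R_0,\dots,R_N,o_1,\dots,o_N)$ with
$$1/K'\le\theta^{\ell_k}R_k\le K',\qquad o_k\in E_{N+1},\qquad \|o_k\|\le2K'\Sigma.$$
Here $R_0$ has order $\Sigma^7$, and the other $R_k$ have order $\Sigma$. Given such a tuple, put $x_0=R_0\hat x$, $o_{N+1}=o_{N+2}=0$ and $g_k=(x_0-o_k)/R_0$. Then $\|g_k-f_0\|=O(N^2\Sigma^{-4})$, so Lemma 3.3 applies and gives
$$\|a_k-\bar a_k\|,\ \|b_k-\bar b_k\|,\ \|c_k-\bar c_k\|=O(\Sigma^{-3}). \tag{3.12}$$

Set $c_0=0$, $u_0=a_0$ and $w_0=x_0$. For $k\ge1$, set
$$u_k=a_k-c_k,\qquad u'_k=b_k-c_k,\qquad w_k=\Lambda_ku_k+u'_k,$$
where $\Lambda_k$ is the unique positive number for which $\|w_k\|=R_k$. It has order $\Sigma$ and is continuous in the tuple. These three vectors lie in $V_k^\perp$, so they are orthogonal to $c_k$.

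The angle between $u_k$ and $w_k$ is
$$O(\Sigma^{-4})\ \text{ for }k=0,1,\qquad O(\Sigma^{-1})\ \text{ for }k\ge2. \tag{3.13}$$
For $k=0$ this holds because $a_0$ is a positive multiple of $x_0-o_1$. For $k=1$ it holds because $\bar b_1=\bar c_1$, so that $\|u'_1\|=O(\Sigma^{-3})$.

Apply Lemma 3.1 to $(c_k,u_k,w_k)$ with $J=J_k$ and $\ell=\ell_k$, and attach the index $k$ to its output. The assignment $R_k\mapsto\rho_{k,\ell_k}$, $o_k\mapsto c_k+w_k$ maps our set of tuples continuously into itself. By Brouwer's theorem it has a fixed point, which we use from now on. Thus
$$\rho_{k,\ell_k}=\|w_k\|\ \ (k\ge0),\qquad o_k=c_k+w_k,\quad x_0-o_k=R_0g_k\in V_k\ \ (k\ge1). \tag{3.14}$$

*Step 2. We list the iterates and their cuts.*

The term labelled $j$ in stage $k$ is $c_k+y'_{k,j}$, and its cut has site $c_k+y_{k,j}$. The extra term of stage $k\ge1$ is $b_k$, and its cut has site $b_k$. Stage $0$ therefore runs from $x_0$ to $a_0$, and stage $k\ge1$ runs from $o_k$ to $a_k,b_k$.

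Denote the terms, in order, by $x_1=x_0,x_2,\dots$, and their sites by $\tilde x_1,\tilde x_2,\dots$. We have $\tilde x_i=x_i$ except at the labels $J_k$. In all cases
$$\|\tilde x_i\|=\|x_i\|,\qquad \|\tilde x_i-x_i\|\le\theta^{L^2/2}\|x_i\|. \tag{3.15}$$

Every term $x$ of a stage $k\ge1$ lies in $F_k$. By Lemma 3.1(iv) and (3.12),
$$x=\bar x+O(\Sigma^{-2}),\qquad \bar x=\bar c_k+\beta(s_kf_k-\tau_kf_{k-1})-\beta't_kf_{k-1}, \tag{3.16}$$
where $0\le\beta=O(\Sigma)$ and $0\le\beta'\le1$. Hence, if $y$ is any of the points $a_j,b_j,c_j$ and $\bar y$ is its model point,
$$\sigma(y,x)=\sigma(\bar y,\bar x)+O(\Sigma^{-2}). \tag{3.17}$$

All terms have norm at least $\frac12$. This follows from (3.16) for $k\ge1$, and from Lemma 3.1(ii) for $k=0$. Since $\|x_0\|\le K'\theta^{-21L}$, we get $\|x_i\|\ge\theta^{22L}\|x_0\|$ for large $L$.

*Step 3. The cuts at $a_k$ and $b_k$ contain all later terms.*

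(a) For $k\ge2$, Lemma 3.3(iii) gives $\sigma(b_k,x)=0$ on all later stages.

(b) The function $\sigma(a_0,\cdot)$ vanishes on stage $1$. On a stage $i\ge2$ it equals $\theta^{-1}h_1(h_1-h_i)+o(1)>0$. Likewise $\sigma(b_1,\cdot)$ vanishes on stage $2$, and equals $h_1(h_2-1)+o(1)>0$ afterward.

(c) Let $k\ge1$. Then $\sigma(a_k,\cdot)$ vanishes at $b_k$ and on stage $k+2$. If $x$ belongs to stage $k+1$, then (3.16) gives $\langle\bar a_k,\bar x-\bar c_{k+1}\rangle\le0$, and so
$$\sigma(\bar a_k,\bar x)\ge\langle\bar a_k,\bar b_k-\bar c_{k+1}\rangle=h_k(h_k-h_{k+1})+\tau_k(t_k+d_{k-1}).$$
This is at least a constant times $N^{-3}$, which dominates the error in (3.17).

Finally, let $x$ belong to a stage $i\ge k+3$. Expand $g_{k+2}$ in $W_{k+2}$, and let $\mu>0$ be the coefficient of $a_k$. By (a) and Lemma 3.3(iii),
$$\mu\,\sigma(a_k,x)=\langle g_{k+2},b_{k+2}-x\rangle.$$
Since $x_0-o_i\perp b_i-x$, (3.11) gives
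$$\begin{aligned}
R_0\mu\,\sigma(a_k,x)&=\langle x_0,b_{k+2}-b_i\rangle+\langle o_i,b_i-x\rangle-\langle o_{k+2},b_{k+2}-x\rangle\\
&\ge\tfrac12R_0\Sigma^{-4}-O(\Sigma^2)>0.
\end{aligned}$$

*Step 4. The remaining cuts contain all later terms.*

Fix a stage $k\ge0$ and a label $j\ge1$, and omit $k$ from the notation of Lemma 3.1. Part (iii) of that lemma covers the terms of the same stage with smaller labels. So let $x$ be a term of a later stage, or let $x=b_k$ with $k\ge1$. Direct expansion gives
$$\frac{\sigma(c_k+y_j,x)}{\rho_j}=\frac{\sigma(a_k,x)}{\rho_0}+(\rho_j-\rho_0)\Big(\theta-\frac{\sigma(c_k,x)}{\rho_0\rho_j}\Big)-\langle\nu_j-\nu_0,x\rangle. \tag{3.18}$$
The first term on the right is nonnegative by Step 3.

For the second term, Lemma 3.1(ii) gives $\rho_j-\rho_0\ge(\theta^{-1/2}-1)/K$. If $k=0$, then $\sigma(c_k,x)=0$. Otherwise we use (3.17) and
$$\sigma(\bar c_k,\bar x)\le\begin{cases}\theta(1-\sqrt\theta)h_1^2\le\frac12(1-\theta)h_1^2=\frac12\theta s_1^2,&k=1,\\ 1-h_2<0,&k=2,\\ (\theta-1)r_k^2<0,&k\ge3.\end{cases}$$
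For $k=1$ we also have $\rho_0=s_1+o(1)$. In every case, then, the last parenthesis in the second term is at least $\theta/2-o(1)$. So that term exceeds a positive constant.

It remains to show that the last term is $o(1)$. For $k=0,1$, this follows from (3.13), Lemma 3.1(ii) and $\|x\|=O(\Sigma)$. For $k\ge2$, the vector $\nu_j-\nu_0$ has norm $O(\Sigma^{-1})$ and lies in $\operatorname{span}(u_k,u'_k)$. By (3.12) and Lemma 3.2(i), unit vectors of this plane are within $O(\Sigma^{-3})$ of $\operatorname{span}(f_{k-1},f_k)$. By (3.16), the component of $x$ in the latter plane is $O(1+\Sigma N^{-3})$. The last term is therefore $O(\Sigma^{-1}+N^{-3})$, and (3.18) is positive.

*Step 5. Each term is the projection of $x_0$ onto the intersection of the earlier cuts.*

By Steps 3 and 4, each term lies in this intersection. For stage $0$, the claim follows from Lemmas 2.1 and 3.1(iii).

Let $x$ belong to a stage $k\ge1$, and let $y$ be the site of the preceding cut. Then $\sigma(y,x)=0$ and $o_k-x=\mu(y-c_k)$ with $0\le\mu=O(\Sigma)$. Indeed, $\mu=0$ for $x=o_k$, $\ \mu=\Lambda_k$ for $x=b_k$, and Lemma 3.1(iii) covers the other terms. By (3.14),
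$$x_0-x=\mu y+R_0\Big(g_k-\frac\mu{R_0}c_k\Big).$$
The vector in parentheses lies in $V_k$ and is within $O(N^2\Sigma^{-4})\le N^{-\gamma}$ of $f_0$. By Lemma 3.3(iv), it is a positive combination of the elements of $W_k$. These are sites of earlier cuts whose boundaries contain $x$, so Lemma 2.1 applies.

*Step 6. We construct $S$.*

By (3.15), $x_i\notin D(\tilde x_i)$. Let $z_i$ be the mirror image of $x_i$ in the boundary of this cut. Then
$$\{z:\|z_i-z\|\le\|x_i-z\|\}=D(\tilde x_i).$$
The mirror image of $\tilde x_i$ is $\alpha\tilde x_i$, so $\|z_i-\alpha x_i\|\le2\|\tilde x_i-x_i\|$. Put $v_i=(z_i-\alpha x_i)/(1-\alpha)$. Then $v_i=0$ except at the labels $J_k$, and always
$$\|v_i\|\le(1-\theta)^{-1}\theta^{L^2/2}\|x_i\|. \tag{3.19}$$
Let $\eta=q(1-\theta)/5$. For small $\delta$ and large $L$, (3.19) and the choice of the $J_k$ give $\|v_i\|\le\eta^{m_i}\|x_i\|$ for all $i<n$.

Choose orthonormal vectors $e_{i,j}\perp E_{N+1}$ for $i<n$ and $1\le j<m_i$. Prescribe $S0=0$ and, for $i<n$, the chains
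$$x_i\mapsto\eta\|x_i\|e_{i,1}\mapsto\dots\mapsto\eta^{m_i-1}\|x_i\|e_{i,m_i-1}\mapsto v_i .$$
When $m_i=1$, the chain is simply $x_i\mapsto v_i$. Each prescribed value satisfies $\|Sx\|\le\eta\|x\|$.

If $i<j$, then $x_j\in D(\tilde x_i)$, so $\|x_j-x_i\|\ge\frac12\|z_i-x_i\|\ge\frac12(1-\theta)\|x_i\|$. In particular the terms are distinct, and
$$\|x\|+\|y\|\le\frac5{1-\theta}\|x-y\| \tag{3.20}$$
holds for $x=x_i$, $y=x_j$. All other pairs of distinct points in the domain are orthogonal, so they satisfy (3.20) as well. The prescribed mapping is therefore $q$-Lipschitz, and Lemma 2.2 extends it to $H$.

By Step 5 and induction, (1.2) and (1.4) generate exactly $x_1,\dots,x_n$. The required estimate was shown in Step 2. □

The square root in Theorem 3.4 is the correct order.

**Theorem 3.5.** *Let $C=H$, $\alpha\in[0,1)$, $q\in(0,1)$, and $m_i=m$ for all $i$. Let $\mathcal E(n,m)$ be the supremum of $\|x_n-p\|/\|x_0-p\|$ over all $q$-contractions and all $x_0\ne p$. There is $\Gamma\ge1$, depending only on $\alpha$ and $q$, such that for all $n,m\ge1$,*
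$$\exp(-\Gamma\mathcal D)\le\mathcal E(n,m)\le\Gamma\exp(-\mathcal D/\Gamma),\qquad \mathcal D=\log n+\min\{n,\sqrt m\}.$$
*The same bounds hold with $\min_{i\le n}\|x_i-p\|$ in place of $\|x_n-p\|$.*

*Proof.* If $n\le\sqrt m$, the lower bound is given by $S\equiv p$, for which $x_n-p=\theta^{n-1}(x_0-p)$. Otherwise, apply Theorem 3.4 with
$$L=\big\lceil\max\{L_0,\ \delta^{-1}\log n,\ \sqrt{m/\delta}\}\big\rceil.$$

For the upper bound, let $p=0$ and $\|x_0\|=1$, and put $\epsilon_k=\|\theta^{1-k}x_k-x_0\|+q^m$. If $\epsilon_k\le1$, then $\|\theta^{1-k}z_k-\alpha x_0\|\le2\epsilon_k$.

The bisector of two distinct points depends smoothly on them. Hence there are $K_0\ge1$ and $\epsilon_*\in(0,1)$, depending only on $\alpha$, such that the following hold whenever $\epsilon_k\le\epsilon_*$.

(a) The $k$th half-space in (1.2) has the form $\{x:\langle\nu_k,x\rangle\le\theta^k\beta_k\}$, where $\|\nu_k\|=1$ and $\|\nu_k-x_0\|+|\beta_k-1|\le K_0\epsilon_k$.

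(b) The projection $y=x_0-(\langle\nu_k,x_0\rangle-\theta^k\beta_k)\nu_k$ of $x_0$ onto it satisfies $\|y-\theta^kx_0\|\le K_0\epsilon_k$.

Decrease $\epsilon_*$ so that $\theta(1+\epsilon_*)\le1-K_0\epsilon_*$, and put $\bar\epsilon_k=(2K_0/\theta)^{k^2}q^m$. We claim that $\epsilon_k\le\bar\epsilon_k$ whenever $\bar\epsilon_k\le\epsilon_*$.

This is clear for $k=1$. Assume it up to $k$, and let $\bar\epsilon_{k+1}\le\epsilon_*$. By (b),
$$\|\theta^{-k}y-x_0\|+q^m\le2K_0\theta^{-k}\bar\epsilon_k\le\bar\epsilon_{k+1}.$$
Consequently $\|y\|\le\theta^k(1+\epsilon_*)\le\theta^j\beta_j$ for all $j<k$. So $y$ lies in all the earlier half-spaces. Hence $y=x_{k+1}$, and the claim follows.

For a small $\delta'>0$ depending on $\alpha$ and $q$, we have $\bar\epsilon_k\le\epsilon_*$ whenever $1\le k\le\delta'\sqrt m$. For such $k$, the claim gives $\|x_k\|\le2\theta^{k-1}$. This bound is trivial for $k=1$, so it holds for $k=\max\{1,\min\{n,\lfloor\delta'\sqrt m\rfloor\}\}$. Multiplying the first two estimates of Lemma 2.4 gives
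$$\|x_n\|^4\le\frac{4\theta^{k-1}}{\omega n},$$
which is the upper bound. □

Varying the number of inner steps does not reduce the order of the total cost.

**Theorem 3.6.** *Let $C=H$, $\alpha\in[0,1)$ and $q\in(0,1)$. Let $\operatorname{Work}(\varepsilon)$ be the least value of $m_1+\dots+m_{n-1}$ over all $n$ and all prescribed schedules for which*
$$\min_{i\le n}\|x_i-p\|\le\varepsilon\|x_0-p\|$$
*holds for every $q$-contraction and every $x_0$. Then $\operatorname{Work}(\varepsilon)=\Theta(\log^3(1/\varepsilon))$ as $\varepsilon\to0$, with constants depending only on $\alpha$ and $q$.*

*Proof.* By Theorem 3.5, it is enough to take $n=\lceil\Gamma\log(\Gamma/\varepsilon)\rceil$ and $m_i=n^2$.

Conversely, let $L$ be the largest integer with $\theta^{22L}>\varepsilon$, and suppose that $m_1+\dots+m_{n-1}\le\delta L^3$. Then at most $L$ of the $m_i$ exceed $\delta L^2$. For small $\varepsilon$ we also have $n\le\delta L^3+1\le\exp(\delta L)$. By Theorem 3.4, the schedule fails on some $q$-contraction. □

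**Corollary 3.7.** *Let $C=H$, $\alpha\in[0,1)$ and $q\in(0,1)$.*

(i) *If $m_n=o(n^2)$, there are no constants $A$ and $\rho<1$ such that $\|x_n-p\|\le A\rho^n\|x_0-p\|$ for all $q$-contractions, all $x_0$ and all $n$.*

(ii) *Let $m_i=1$ for all $i$. There is $\Gamma'$, depending only on $\alpha$ and $q$, with the following property. For each order $r>1$ and each sufficiently large $n$, there are a $q$-contraction satisfying $\|Sx-p\|\le\|x-p\|^r$ on $H$, and a point $x_0$ with $\|x_0-p\|=1$, such that $\|x_i-p\|\ge n^{-\Gamma'}$ for all $i\le n$.*

*Proof.* (i) Choose $t>0$ with $\theta^{22t}>\rho$. For large $n$, Theorem 3.4 applies with $L=\lfloor tn\rfloor$ and contradicts the proposed bound.

(ii) Take $L=\lceil\delta^{-1}\log n\rceil$, and scale the orbit of Theorem 3.4 so that $\|x_0\|=1$. In Step 6, prescribe in addition that $S=0$ on the ball of radius $\theta^{22L}/2$ about $0$. Inequality (3.20) also holds between a term and a point of this ball. By (3.19), the prescribed mapping and its extension have Lipschitz constant $O(\theta^{L^2/2})$. For large $n$, this is less than both $q$ and $(\theta^{22L}/2)^{r-1}$. Hence $\|Sx\|\le\|x\|^r$ outside the ball too. □

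Lastly, we consider a general set $C$ and $x_0\notin C$, as permitted in [1, 4]. Here even an exact inner step need not improve on the third estimate of Lemma 2.4.

**Theorem 3.8.** *For every $\alpha\in[0,1)$ there are a compact convex set $C\subset H$ and points $p\in C$, $x_0\notin C$ such that, for $S\equiv p$ and any schedule, the sequence generated by (1.2) and (1.4) satisfies $n\|x_n-p\|\to\theta^{-1/2}$.*

*Proof.* Take $p=0$ and a unit vector $f_0$. Put $\rho_k=1/(k+k_0)$ with $k_0$ large. Terms $o(1)$ now refer to $k_0\to\infty$ and are uniform in $k$.

Choose vectors $w_k\perp f_0$, $k\ge1$, with
$$\|w_k\|^2=\frac{\rho_k\rho_{k+2}}\theta-\rho_k^2=(\kappa^2+o(1))\rho_k^2,\qquad \langle w_k,w_{k+1}\rangle=-\rho_k\rho_{k+1}\rho_{k+2},$$
and $\langle w_k,w_j\rangle=0$ for $|k-j|\ge2$. They exist because the prescribed Gram matrix is diagonally dominant.

Put $x_0=6f_0$ and $x_k=\rho_kf_0+w_k$. Let $C$ be the closed convex hull of $\{x_k:k\ge1\}$. Since $x_k\to0$, this set is compact and contains $0$. It does not contain $x_0$. We have
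$$\theta\|x_k\|^2=\langle x_k,x_{k+1}\rangle=\langle x_k,x_{k+2}\rangle=\rho_k\rho_{k+2}\ge\langle x_k,x_j\rangle\qquad(j>k). \tag{3.21}$$
Thus $x_n\in C_n:=C\cap\bigcap_{1\le k<n}D(x_k)$, and the norms behave as stated. It remains to show that $x_n=P_{C_n}x_0$.

For $n=1$ this holds because, for every $k\ge2$,
$$\langle x_0-x_1,x_k-x_1\rangle\le(\kappa^2-6+o(1))\rho_1^2<0.$$

For $n\ge2$, define $\mu>0$ and $\nu$ by
$$\mu(2\rho_{n-1}+\rho_{n-2})=6-\rho_n,\qquad \nu=w_n+\mu(2w_{n-1}+w_{n-2}).$$
Then
$$x_0-x_n=\mu(2x_{n-1}+x_{n-2})-\nu. \tag{3.22}$$
When $n=2$, the terms with index $n-2$ are omitted from these formulas.

We have $\mu\rho_n=2+o(1)$ for $n\ge3$, and $\mu\rho_n=3+o(1)$ for $n=2$. Therefore $\langle\nu,x_n\rangle\le(-3+o(1))\rho_n^2$. For the other $k\ge1$, the number $\langle\nu,x_k\rangle$ is positive if $k=n-1$ or $n-2$. It equals $(-2+o(1))\rho_n^2$ if $k=n-3$, is $o(1)\rho_n^2$ if $k=n+1$, and vanishes otherwise.

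Hence $x_n$ minimizes $\langle\nu,\cdot\rangle$ over $C$. By (3.21) and (3.22), $\langle x_0-x_n,z-x_n\rangle\le0$ for all $z\in C_n$, and Lemma 2.1 gives $x_n=P_{C_n}x_0$. □
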